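# Unbounded subgradients in the interior proximal cutting hyperplane method: sharp rates governed by the rank and the angles of the polyhedron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the interior proximal cutting hyperplane method slows down when subgradients blow up at the boundary of the feasible polyhedron. The equilibrium problem is solvable and pseudomonotone, with a continuous bifunction that is convex in its second variable. A fraction-to-the-boundary rule keeps the iterates interior. With bounded subgradients, the Armijo step times the squared residual falls below $\tau$ within $O(\tau^{-2})$ iterations. Without that assumption we prove the bound $O(\tau^{-(m+2)})$, where $m$ is the rank of the constraint matrix. If the bifunction is $\alpha$-Hölder, the exponent becomes $2+(1-\alpha)+\dots+(1-\alpha)^m$. We also determine the exponent for polyhedra without acute angles, where a transition occurs at $\alpha=1/2$, and for obtuse polyhedra, where it is $3-\alpha$. In each of the three classes, monotone examples show that the exponent cannot be lowered.

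## 1 Introduction

Equilibrium problems give a common format to convex optimization, variational inequalities and Nash games [1]. Given a bifunction $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the problem EP$(f,C)$ is

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0\quad\text{for all } y\in C .$$

Here $C=\{x\in\mathbb R^n\mid Ax\le b\}$, where $A$ has nonzero rows $a_1,\dots,a_p$ and rank $m\ge1$. Our standing assumptions are:

(A.1) $\operatorname{int}C$ is nonempty.

(A.2) $f(x,\cdot)$ is convex on $C$ for each $x\in C$.

(A.3) $f$ is continuous on $C\times C$.

(A.4) The solution set $S$ is nonempty.

Anh and Kim [2] solve pseudomonotone problems of this kind by combining an interior proximal function, in the spirit of [3], with the separating hyperplane technique of [4–6]. Their analysis controls the quantity $\tau_k=t_k\|r^k\|^2$, where $t_k$ is the Armijo step and $r^k$ is the proximal residual. They assume that the subgradients defining the hyperplanes are bounded. Then $\sum_k\tau_k^2<\infty$, so $\tau_k<\tau$ occurs within $O(\tau^{-2})$ iterations.

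In related linesearch methods, boundedness is usually secured by requiring $f$ to extend to an open set containing $C$; see, for instance, [7]. It does not follow from (A.1)–(A.4). It fails for $f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x)$ on an orthant when $g$ contains a term $x_i\log x_i$ or $-\sqrt{x_i}$. These are problems for which an interior method is a natural choice.

For convex minimization, the normalized subgradient method has dimension-free rates without Lipschitz continuity [8], but that argument needs an objective function. Damping a step to stay where subgradients exist is used in [9], and the fraction-to-the-boundary rule is standard [10]. The closest idea we know to our Lemma 3.3 is the directional analysis of sequences that are eventually Fejér monotone with respect to each point of a solid set [11, 12]. We know of no earlier iteration bound for cutting hyperplane methods for equilibrium problems with unbounded subgradients.

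In this article we determine what unbounded subgradients cost. Suppose that $f(x,y)\le L\|x-y\|^\alpha$ on bounded sets, with $0\le\alpha<1$. For $\alpha=0$ this holds for every continuous $f$. We show that, for pseudomonotone $f$, the safeguarded method reaches $\tau_k<\tau$ within $O(\tau^{-e})$ iterations, where $e$ is given in Table 1.

**Table 1. Worst-case exponents** (see Definition 2.2 for the classes)

| Polyhedra | Exponent $e$ | Attained on $\mathbb R^3$ times |
|---|---|---|
| all, of rank $m$ | $2+\sum_{j=1}^m(1-\alpha)^j$ | the cone $\xi_1\ge\dots\ge\xi_m\ge0$ |
| nonacute, of rank $m$ | $2+\sum_{j=1}^m\big(1-\alpha\sum_{i=0}^{j-1}(2-2\alpha)^i\big)_+$ | the orthant $\mathbb R^m_+$ |
| obtuse, of any rank | $3-\alpha$ | a half-line |

Thus, for merely continuous bifunctions, each unit of rank costs one power of $1/\tau$. In the nonacute class, the exponent is independent of the rank exactly when $\alpha\ge1/2$.

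The cause is a cascade. A large subgradient produces a short step away from the nearby facets. That step may approach another facet, from which the iterates must then escape by still shorter steps. This can repeat $m$ times, and the angles decide how strongly one level drives the next.

Section 2 states the algorithm. Section 3 proves the upper bounds and deduces a bound for the residual. Section 4 constructs monotone problems on which the bounds are attained, also by the unmodified algorithm of [2].

## 2 The interior proximal cutting hyperplane algorithm

We write $\Pr_X$ for the Euclidean projection onto a closed convex set $X$, and $\partial_2f(z,z)$ for the subdifferential of $f(z,\cdot)$ at $z$. The slacks are $l_i(x)=b_i-\langle a_i,x\rangle$.

**Definition 2.1** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

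**Definition 2.2** Let $\mathcal F$ be the family of nonempty sets $I\subset\{1,\dots,p\}$ such that the slacks $l_i$, $i\in I$, vanish together at some point of $C$. We call $C$ *nonacute* if $\langle a_i,a_j\rangle\ge0$ whenever $\{i,j\}\in\mathcal F$. We call it *obtuse* if all these inequalities are strict.

Boxes and orthants are nonacute, and a regular hexagon is obtuse.

Let $\varphi(s)=s\log s-s+1$, with $\varphi(0)=1$, and let $\mu>0$. For $x\in\operatorname{int}C$ and $y\in C$, the interior proximal function of [2] is

$$D(y,x)=\tfrac12\|y-x\|^2+\mu\sum_{i=1}^p l_i(x)^2\,\varphi\!\left(\frac{l_i(y)}{l_i(x)}\right).$$

Since $0\le\varphi(s)\le(s-1)^2$, we have

$$\tfrac12\|y-x\|^2\le D(y,x)\le\left(\tfrac12+\mu\|A\|^2\right)\|y-x\|^2. \tag{2.1}$$

**Algorithm 2.3**

*Step 0.* Choose $x^0\in\operatorname{int}C$, $0<\sigma<\beta/2$ and $\gamma,\theta\in(0,1)$. Set $k=0$.

*Step 1.* Compute
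$$y^k=\operatorname{argmin}\{f(x^k,y)+\beta D(y,x^k)\mid y\in C\},\qquad r^k=x^k-y^k.$$
Stop if $r^k=0$. Otherwise let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(x^k-tr^k,y^k)+\sigma\|r^k\|^2\le0. \tag{2.2}$$

*Step 2.* Put $z^k=x^k-t_kr^k$, choose $w^k\in\partial_2f(z^k,z^k)$, and set
$$H_k=\{x\mid\langle w^k,x-z^k\rangle\le0\},\qquad \hat x^k=\Pr\nolimits_{C\cap H_k}(x^k).$$

*Step 3.* Put $x^{k+1}=x^k+\theta_k(\hat x^k-x^k)$, with any $\theta_k\in[\theta,1]$ such that
$$l_i(x^{k+1})\ge(1-\theta)\,l_i(x^k),\qquad i=1,\dots,p. \tag{2.3}$$
Increase $k$ by one and return to Step 1.

The choice $\theta_k=\theta$ always satisfies (2.3). The algorithm of [2] takes $\theta_k=1$, which can place $x^{k+1}$ on the boundary, where the formula for $D(\cdot,x^{k+1})$ is undefined. The safeguard (2.3) is our only change.

## 3 Convergence rate of the algorithm

In this section (A.1)–(A.4) hold and $f$ is pseudomonotone. Put
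$$\tau_k=t_k\|r^k\|^2,\qquad s_k=\|\hat x^k-x^k\|.$$
The first lemma collects the standard estimates, essentially as in [2].

**Lemma 3.1** *The algorithm is well defined, $t_k\le\gamma$, and the sequences $\{x^k\}$ and $\{y^k\}$ are bounded. Moreover, for $x^*\in S$,*
$$f(x^k,y^k)\le-\tfrac\beta2\|r^k\|^2, \tag{3.1}$$
$$\|w^k\|\,s_k\ge\sigma\tau_k, \tag{3.2}$$
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\theta s_k^2. \tag{3.3}$$

*Proof.* Let $x^k\in\operatorname{int}C$. The subproblem in Step 1 is strongly convex. Comparing $y^k$ with $x^k$ and using (2.1) gives (3.1). By continuity, (2.2) holds for small $t$, and it fails for $t=1$. Hence $t_k\le\gamma$, $z^k\in\operatorname{int}C$, and $w^k$ exists.

Pseudomonotonicity gives $\langle w^k,x^*-z^k\rangle\le f(z^k,x^*)\le0$. Thus $S\subset C\cap H_k$, and $\hat x^k$ exists. The projection inequality $\langle x^k-\hat x^k,x^k-x^*\rangle\ge s_k^2$ yields (3.3), and (2.3) gives $x^{k+1}\in\operatorname{int}C$.

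Next, $-(1-t_k)\langle w^k,r^k\rangle\le f(z^k,y^k)\le-\sigma\|r^k\|^2$. Therefore
$$\langle w^k,x^k-\hat x^k\rangle\ge\langle w^k,x^k-z^k\rangle\ge\sigma\tau_k,$$
which proves (3.2).

By (3.3), $\{x^k\}$ is bounded. If $\|r^k\|>1$, then convexity and (3.1) give $f(x^k,x^k-r^k/\|r^k\|)\le-\frac\beta2\|r^k\|$. The left side is bounded by (A.3), so $\{r^k\}$ is bounded. ∎

Let the ball $B_R$ of radius $R$ about the origin contain a solution and all $x^k,y^k$. Fix $\alpha\in[0,1)$ and $L>0$ such that
$$f(x,y)\le L\|x-y\|^\alpha\qquad\text{for all } x,y\in C\cap B_{R+1}. \tag{3.4}$$
This is always possible with $\alpha=0$. In this section, $\lesssim$ hides positive constants that depend only on $A,b,\alpha,L,R,\sigma,\gamma,\theta$.

The proofs up to Theorem 3.5 make no further use of $D$. We may therefore rescale the slacks so that their gradients $\nu_i=\nabla l_i$ are unit vectors. By $\operatorname{rank}I$ we mean the rank of $\{\nu_i\mid i\in I\}$.

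**Lemma 3.2** *(i) There is $c_0\in(0,1]$ such that every nonempty $I$ with $\max_{i\in I}l_i(x)\le c_0$ for some $x\in C$ belongs to $\mathcal F$.*

*(ii) For each $I\in\mathcal F$ there is a function $l_I=\sum_{i\in I}c_{I,i}\,l_i$, with all $c_{I,i}\ge1$, whose gradient $\nu_I$ satisfies $\langle\nu_i,\nu_I\rangle\ge2$ for all $i\in I$.*

*Proof.* (i) Minimizing $\max_{i\in I}l_i$ over $C$ is a linear program, so the minimum is attained. It is positive for each of the finitely many $I\notin\mathcal F$.

(ii) If the $l_i$, $i\in I$, vanish at $\bar x$, then $\langle\nu_i,x^0-\bar x\rangle>0$ for $i\in I$. So the point $d$ of least norm in $\operatorname{conv}\{\nu_i\mid i\in I\}$ is nonzero, and $\langle\nu_i,d\rangle\ge\|d\|^2>0$. Perturb its coefficients to make them positive, and multiply by a large number. ∎

Fix a constant $B\ge2+\max_{I\in\mathcal F}\|\nu_I\|$. If $C$ is obtuse, require also $B\ge2+2/\kappa$, where $\kappa=\min_{\{i,j\}\in\mathcal F}\langle\nu_i,\nu_j\rangle$. Let $K_1=\max_I\sum_ic_{I,i}$.

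Suppose that $I\subset J\in\mathcal F$ have equal rank. The slacks in $J$ have a common zero, so each is a linear combination of the slacks in $I$. Hence there is $K_2\ge3$ such that, for all such pairs,
$$\max_{j\in J}l_j\le K_2\max_{i\in I}l_i\qquad\text{on } C. \tag{3.5}$$
Put
$$Q=2K_1K_2,\qquad\eta=\frac{c_0}{2K_2Q^p},\qquad\bar\lambda=\frac{\eta}{3K_1},\qquad L'=\frac{L}{1-\gamma}.$$

We attach to iteration $k$ a scale and a set of nearby constraints:
$$\lambda_k=\max\Big\{2s_k,\ \big(L'B/\|w^k\|\big)^{1/(1-\alpha)}\Big\},\qquad J_k=\{i\mid l_i(x^k)\le\lambda_k\}.$$
The iteration is called *steep* if $\lambda_k\le\bar\lambda$. The next lemma shows that steep iterations move inward.

**Lemma 3.3** *If iteration $k$ is not steep, then $s_k\gtrsim\min\{1,\tau_k\}$. If it is steep, the following hold.*

*(i) $\lambda_k/s_k\lesssim1+\lambda_k^\alpha/\tau_k$.*

*(ii) $J_k\in\mathcal F$. If $\|d\|\le B-2$ and $\langle\nu_i,d\rangle\ge2$ for all $i\in J_k$, then $\langle d,\hat x^k-x^k\rangle\ge s_k$.*

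*(iii) If $C$ is nonacute and $l_i(x^k)\le c_0$, then $l_i(x^k)-l_i(x^{k+1})\lesssim s_k\lambda_k^{1-\alpha}$.*

*Proof.* Either $\lambda_k=2s_k$, or (3.2) gives $s_k\ge\sigma\tau_k\lambda_k^{1-\alpha}/(L'B)$. This proves the first assertion and (i).

Let $s_k<\lambda\le1$. Call a vector $d$ *$\lambda$-feasible* if $\langle\nu_i,d\rangle\ge0$ whenever $l_i(x^k)\le\lambda$. For such $d$ we claim that
$$\langle w^k,d\rangle\le L'\lambda^{\alpha-1}\|d\|, \tag{3.6}$$
$$\langle w^k,d\rangle\le0\ \Longrightarrow\ \langle d,\hat x^k-x^k\rangle\ge0. \tag{3.7}$$
Assume $d\ne0$. Since $l_i(z^k)\ge(1-\gamma)l_i(x^k)$, the point $z^k+(1-\gamma)\lambda d/\|d\|$ lies in $C\cap B_{R+1}$. The subgradient inequality and (3.4) at this point give (3.6).

The constraints with $l_i(x^k)>\lambda$ are inactive at $\hat x^k$. So, if $\langle w^k,d\rangle\le0$, a short move from $\hat x^k$ along $d$ stays in $C\cap H_k$. The projection inequality then gives (3.7).

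(ii) Take $\lambda=\lambda_k$. Every vector within distance $2$ of $d$ is $\lambda$-feasible. Applying (3.6) to $d+2w^k/\|w^k\|$ gives
$$\langle w^k,d\rangle+2\|w^k\|\le L'B\lambda_k^{\alpha-1}\le\|w^k\|.$$
Hence
$$\langle w^k,d\rangle\le-\|w^k\|. \tag{3.8}$$
Now (3.7) applies to $d-(\hat x^k-x^k)/s_k$ and gives the asserted inequality. If $J_k$ were empty, (3.8) would hold for $d=0$, contrary to (3.2). Since $\lambda_k\le c_0$, we obtain $J_k\in\mathcal F$.

(iii) The set $I=\{j\mid l_j(x^k)\le c_0\}$ contains $J_k$ and belongs to $\mathcal F$, so (3.8) holds for $\nu_I$. As $C$ is nonacute, $\nu_i$ is $c_0$-feasible, and (3.6) gives $\langle w^k,\nu_i\rangle\le L'/c_0$. Thus (3.7), with $\lambda=c_0$, applies to
$$d=\nu_i+\frac{L'}{c_0\|w^k\|}\,\nu_I.$$
It follows that $l_i(x^k)-l_i(\hat x^k)\le L'Bs_k/(c_0\|w^k\|)\le s_k\lambda_k^{1-\alpha}/c_0$. Multiplying by $\theta_k$ proves (iii). ∎

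The *class* of a steep iteration is $\operatorname{rank}J_k\in\{1,\dots,m\}$. All other iterations have class $m+1$. Set $q=2(1-\alpha)$ if $C$ is nonacute, and $q=1-\alpha$ otherwise. Define
$$\Delta_k=s_k\lambda_k^{\,q+\alpha-1}\ \text{ for steep } k,\qquad\Delta_k=s_k\ \text{ for the other } k.$$
For $1\le h\le m$ we introduce the potential
$$\Psi_h(x)=\min\Big\{\eta,\ \min_{I\in\mathcal F,\ \operatorname{rank}I\ge h}Q^{-|I|}\,l_I(x)\Big\}.$$
The weights are chosen so that only iterations of class above $h$ can decrease $\Psi_h$.

**Lemma 3.4** *(i) If iteration $k$ has class at most $h$, then $\Psi_h(x^{k+1})\ge\Psi_h(x^k)$.*

*(ii) If it has class $h$, then $\Psi_h(x^{k+1})-\Psi_h(x^k)\gtrsim s_k$ and $\Psi_h(x^{k+1})\lesssim\lambda_k$.*

*(iii) For every $k$, $\Psi_h(x^{k+1})\ge(1-\theta)\Psi_h(x^k)$ and $\Psi_h(x^k)-\Psi_h(x^{k+1})\lesssim\Delta_k$.*

*Proof.* If $\Psi_h(x^{k+1})<\eta$, let $I$ attain the inner minimum at $x^{k+1}$, and put $M=\max_{i\in I}l_i(x^{k+1})$. Then
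$$0<M\le l_I(x^{k+1})\le Q^p\eta=\frac{c_0}{2K_2}. \tag{3.9}$$

(i) We may assume $\Psi_h(x^{k+1})<\eta$. We first show that $l_j(x^{k+1})\le K_2M$ for all $j\in J_k$. If $I\subset J_k$, the two sets have equal rank and (3.5) applies. Otherwise $M\ge\lambda_k-s_k\ge\lambda_k/2$, while $l_j(x^{k+1})\le3\lambda_k/2$.

By (3.9), $I\cup J_k\in\mathcal F$. Moreover,
$$l_{I\cup J_k}(x^{k+1})\le K_1K_2M<Q\,l_I(x^{k+1}).$$
Since $I$ attains the minimum, this forces $J_k\subset I$. Lemma 3.3(ii) with $d=\nu_I$ now gives
$$\Psi_h(x^{k+1})\ge Q^{-|I|}\big(l_I(x^k)+\theta s_k\big)\ge\Psi_h(x^k)+Q^{-p}\theta s_k. \tag{3.10}$$

(ii) Here $\Psi_h(x^{k+1})\le l_{J_k}(x^{k+1})\le2K_1\lambda_k<\eta$, so (3.10) holds.

(iii) The first inequality follows from (2.3). When $\Delta_k=s_k$, the second holds because $\Psi_h$ is $B$-Lipschitz. There remains the case of a steep iteration on a nonacute polyhedron with $\Psi_h(x^{k+1})<\eta$. By (3.9), $l_i(x^k)\le M+s_k\le c_0$ for $i\in I$. Lemma 3.3(iii) gives $l_I(x^k)-l_I(x^{k+1})\lesssim\Delta_k$, and the claim follows. ∎

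For $q>0$ define
$$\rho_j=\min\{1,\ \alpha(1+q+\dots+q^{j-1})\},\qquad e(m,q)=2+\sum_{j=1}^m(1-\rho_j). \tag{3.11}$$
The first two exponents in Table 1 are $e(m,1-\alpha)$ and $e(m,2-2\alpha)$, and the second never exceeds the first.

**Theorem 3.5** *Suppose that (A.1)–(A.4) hold, $f$ is pseudomonotone, and (3.4) holds with $0\le\alpha<1$. Let $\delta=\min\{1,\operatorname{dist}(x^0,\partial C)\}$ and $0<\tau\le1$. If Algorithm 2.3 has $\tau_k\ge\tau$ for all $k<N$, then*
$$N\lesssim\Big(1+\tau\log\frac1\delta\Big)\,\tau^{-e}.$$
*Here $e=e(m,1-\alpha)$ for every polyhedron, $e=e(m,2-2\alpha)$ for a nonacute one, and $e=3-\alpha$ for an obtuse one.*

*Proof.* All sums run over $k<N$. Put $\Gamma=1+\tau\log(1/\delta)$ and $T(\rho)=\min\{1,\alpha+q\rho\}$, so that $\rho_j=T^j(0)$. For $\rho\in[0,1]$ let
$$N_h(\rho)=\sum_{\text{class}\,\ge h}\Delta_k^\rho .$$
We must estimate $N=N_1(0)$. Constants may depend on $\rho$, since only the values $0,\rho_1,\dots,\rho_m$ are needed.

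Iterations of class $m+1$ have $s_k\gtrsim\tau$, and (3.3) gives $\sum s_k^2\lesssim1$. Hence
$$N_{m+1}(\rho)\lesssim\tau^{\rho-2}. \tag{3.12}$$

Let $h\le m$. Put $\psi(s)=s^\rho/\rho$ if $\rho>0$, and $\psi(s)=\log s$ if $\rho=0$. By Lemma 3.4 and the concavity of $\psi$, the quantity $\psi(\Psi_h(x^k))$ changes as follows:

- an iteration of class below $h$ does not decrease it;
- an iteration of class $h$ increases it by $\gtrsim s_k\lambda_k^{\rho-1}$;
- an iteration of class above $h$ decreases it by $\lesssim\Delta_k^\rho$.

The last statement uses the first inequality of Lemma 3.4(iii) when $\rho=0$, and the second when $\rho>0$. Since $\Psi_h(x^0)\gtrsim\delta$ and $\Psi_h\le\eta$, the net increase is $\lesssim1+\log(1/\delta)\le\Gamma/\tau$. Therefore
$$\sum_{\text{class } h}s_k\lambda_k^{\rho-1}\lesssim\frac\Gamma\tau+N_{h+1}(\rho). \tag{3.13}$$

For a steep iteration, Lemma 3.3(i), $\lambda_k\le1$ and $q+\alpha\ge1$ give
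$$\Delta_k^\rho=\frac{s_k}{\lambda_k}\Big(\frac{\lambda_k}{s_k}\Big)^{1-\rho}\lambda_k^{(q+\alpha)\rho}\lesssim s_k\lambda_k^{\rho-1}+\tau^{\rho-1}s_k\lambda_k^{T(\rho)-1}.$$
Summing over class $h$ and using (3.13) twice, we get
$$N_h(\rho)\lesssim\frac\Gamma\tau+N_{h+1}(\rho)+\tau^{\rho-1}\Big(\frac\Gamma\tau+N_{h+1}(T(\rho))\Big). \tag{3.14}$$

Let $e_i(\rho)=1+\sum_{j=0}^i(1-T^j(\rho))$. Then $e_0(\rho)=2-\rho$ and
$$e_{i+1}(\rho)=1-\rho+e_i(T(\rho))\ge e_i(\rho)\ge1.$$
Downward induction on $h$, using (3.12) and (3.14), shows that $N_h(\rho)\lesssim\Gamma\tau^{-e_{m+1-h}(\rho)}$. Since $e_m(0)=e(m,q)$, the first two bounds follow.

Now let $C$ be obtuse, and put $\Psi=\min_il_i$. For a steep iteration, let $i$ attain this minimum at $x^{k+1}$. Since $J_k\neq\emptyset$, we have $\Psi(x^{k+1})\le3\lambda_k/2$ and $l_i(x^k)\le2\lambda_k\le c_0$. Thus $J_k\cup\{i\}\in\mathcal F$. Lemma 3.3(ii) with $d=2\nu_i/\kappa$ gives
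$$\Psi(x^{k+1})-\Psi(x^k)\ge\theta\kappa s_k/2.$$
Hence $\Psi$ has property (ii) of Lemma 3.4 at every steep iteration. It has property (iii) at all other iterations, by (2.3) and because it is $1$-Lipschitz. We may therefore repeat the argument with all steep iterations in a single class. This gives the exponent $e(1,q)=3-\alpha$. ∎

**Corollary 3.6** *Suppose that (A.1)–(A.4) hold and $f$ is pseudomonotone.*

*(i) Algorithm 2.3 stops at a solution or converges to one. In the latter case, $\min_{k<N}\tau_k=O(N^{-1/(m+2)})$.*

*(ii) Let $f$ be $\alpha$-Hölder on bounded subsets of $C\times C$, with $0<\alpha<1$. Then $\|r^k\|\le\varepsilon$ for some $k=O(\varepsilon^{-(1+2/\alpha)e})$, with $e$ as in Theorem 3.5.*

*Proof.* (i) The rate is Theorem 3.5 with $\alpha=0$. Take a subsequence along which $\tau_k\to0$, $x^k\to\bar x$ and $y^k\to\bar y$. If $\bar x\ne\bar y$, then $t_k\to0$. The failure of (2.2) at $t_k/\gamma$ then gives $f(\bar x,\bar y)\ge-\sigma\|\bar x-\bar y\|^2$, contrary to (3.1). So $\bar x=\bar y$.

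The definition of $y^k$ and (2.1) yield, in the limit,
$$f(\bar x,y)+\beta\left(\tfrac12+\mu\|A\|^2\right)\|y-\bar x\|^2\ge0\qquad\text{for all } y\in C.$$
Replace $y$ by $\bar x+s(y-\bar x)$, use (A.2), and let $s\downarrow0$. This shows that $\bar x\in S$, and (3.3) gives $x^k\to\bar x$. The same argument covers the case $r^k=0$.

(ii) By (3.1) and the failure of (2.2) at $t_k/\gamma$,
$$\left(\tfrac\beta2-\sigma\right)\|r^k\|^2\le L\,(t_k\|r^k\|/\gamma)^\alpha,$$
where $L$ is a Hölder constant on $B_{R+1}$. So $\tau_k$ is at least a constant times $\|r^k\|^{1+2/\alpha}$, and Theorem 3.5 applies. ∎

## 4 Worst-case examples

Fix $m\ge1$, $\alpha\in[0,1)$ and the parameters of the algorithm. Write $x=(u,v,\xi)\in\mathbb R^2\times\mathbb R\times\mathbb R^m$. We treat two polyhedra together:

- *Case I:* $C=\mathbb R^3\times\{\xi_1\ge\dots\ge\xi_m\ge0\}$, with slacks $\xi_j-\xi_{j+1}$ (where $\xi_{m+1}=0$) and $q=1-\alpha$.
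- *Case II:* $C=\mathbb R^3\times\mathbb R^m_+$, with slacks $\xi_j$ and $q=2-2\alpha$.

Let $e=e(m,q)$. We may assume that $\rho_j<1$ for all $j\le m$. This is automatic in Case I. In Case II, the indices with $\rho_j=1$ do not contribute to $e$. We let $f$ ignore those coordinates and start them at $1$, where they remain.

The variable $u$ will rotate slowly towards the solution. The variable $v$ will fix the Armijo step, and $\xi$ will carry the cascade.

Let $t$ be a small power of $\gamma$, and put
$$\varepsilon=t^{\alpha/(2-\alpha)},\qquad\tau=t\varepsilon^2,\qquad K=544\beta/\theta.$$
Then $\varepsilon=\tau^{\alpha/(2+\alpha)}$ and $\tau^\alpha\le\varepsilon^2$. Asymptotic notation now refers to $t\to0$, and $t$ is always taken sufficiently small.

Starting from $W_0=\kappa_0=\pi_0=1$, define for $j=1,\dots,m$
$$d_j=\frac{K\tau\kappa_{j-1}}{W_{j-1}},\qquad W_j=\frac{\beta\,d_j^{\alpha-1}}{2mK^\alpha},\qquad\pi_j=\kappa_{j-1}\pi_{j-1},$$
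where $\kappa_j=1$ in Case I and $\kappa_j=1/W_j$ in Case II. Put $d_{m+1}=0$. By induction, $d_j\asymp\tau^{1+q+\dots+q^{j-1}}$, and so
$$\frac{\tau}{W_jd_j}\asymp\tau^{1-\rho_j}\to0,\qquad\frac{d_{j+1}}{d_j}\to0,\qquad\frac{W_j}{W_{j-1}}\to\infty. \tag{4.1}$$
In particular, $\kappa_j,\pi_j\le1$. We have $d_1/\pi_1=K\tau$ and, for $j<m$,
$$\frac{d_{j+1}}{\pi_{j+1}}=\frac{K\tau}{W_jd_j}\cdot\frac{d_j}{\pi_j}.$$
Consequently,
$$\frac{d_j}{\pi_j}\to0,\qquad\frac{\tau}{W_m\pi_m}\asymp\tau^{e-1}. \tag{4.2}$$

Let $d=(d_1,\dots,d_m)$ and $c=\xi-d$, with the convention $c_0=c_{m+1}=0$. In Case I put
$$g(\xi)=\sum_{j=0}^mW_j\,(\kappa_jc_{j+1}-c_j)_+. \tag{4.3}$$
In Case II use the same formula, but in the $j$-th term, $j\ge1$, replace $c_j$ by $\min\{c_j,d_j\}$. In both cases $g$ is convex and nonnegative, $g(d)=0$, and (4.3) is valid when $|c_j|\le d_j$ for all $j$.

Let $[v]$ be the projection of $v$ onto $[0,\varepsilon]$, and let $G(v)=17\beta\varepsilon\,|v-[v]|$. Let $F$ be the piecewise linear function with nodes
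$$F(0)=-\beta\varepsilon,\qquad F(t\varepsilon)=0,\qquad F(t\varepsilon/\gamma)=17\beta\varepsilon,$$
extended by constants outside $[0,t\varepsilon/\gamma]$. Write $u^\perp$ for the rotation of $u$ by a right angle. For $x'=(u',v',\xi')$ define
$$f(x,x')=4\beta\varepsilon\langle u^\perp,u'\rangle+F(v)\big([v']-[v]\big)+G(v')-G(v)+g(\xi')-g(\xi). \tag{4.4}$$

**Proposition 4.1** *The bifunction (4.4) is monotone and satisfies (A.2)–(A.4), with solution $x^*=(0,t\varepsilon,d)$. On each bounded subset of $C\times C$ it is $\alpha$-Hölder, with a constant independent of $t$. For $\alpha=0$ this means that it is uniformly bounded there.*

*Proof.* As a function of $v'$, $f$ has the nondecreasing slopes $-17\beta\varepsilon$, $F(v)$, $17\beta\varepsilon$. This gives (A.2), and continuity is clear. Since $F$ is nondecreasing,
$$f(x,x')+f(x',x)=\big(F(v)-F(v')\big)\big([v']-[v]\big)\le0.$$
Also, $f(x^*,x')=G(v')+g(\xi')\ge0$.

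A function with oscillation $M_0$ and Lipschitz constant $M_1$ has $\alpha$-Hölder constant at most $M_0^{1-\alpha}M_1^\alpha$. For $\varepsilon F$ this is $O(\varepsilon^{2(1-\alpha)}(\varepsilon/t)^\alpha)=O(1)$, which suffices because $|[v']-[v]|\le\varepsilon$.

For $j\ge1$, consider the $j$-th term of $g$ in Case I, and the function $W_j\min\{c_j,d_j\}$ in Case II. On $C$, each has oscillation $O(W_jd_j)$ and Lipschitz constant $O(W_j)$. Its Hölder constant is therefore $O(W_jd_j^{1-\alpha})=O(1)$. All other ingredients of $f$ are uniformly Lipschitz on bounded sets; recall that $W_j\kappa_j=1$ in Case II. ∎

For a given $c$ and $0\le j\le m$, put $\omega_j=W_j$ if $c_j\le\kappa_jc_{j+1}$, and $\omega_j=0$ otherwise. At least one $\omega_j$ is nonzero. Indeed, if $\omega_1=\dots=\omega_m=0$, then $c_m,\dots,c_1$ are positive, so $\omega_0=1$.

**Proposition 4.2** *Suppose that $x^k=(u,0,d+c)$, with $\frac12\le\|u\|\le1$ and $|c_j|\le d_j/2$ for all $j$. Then $t_k=t$ and $\|r^k\|>\varepsilon$. For a suitable choice of $w^k$, every $\theta_k\in[\theta,1]$ satisfies (2.3). Moreover, there is $\lambda>0$ such that $x^{k+1}=(u^+,0,d+c^+)$, where*
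$$c_j^+=c_j+\theta_k\lambda(\omega_j-\kappa_{j-1}\omega_{j-1}),\qquad|c_j^+|\le d_j/2,\qquad\|u^+\|\ge\|u\|-16\beta\tau\theta_k\lambda. \tag{4.5}$$

*Proof.* We follow the steps of the algorithm.

*The proximal point.* The subproblem separates in $u$, $v$ and $\xi$. The first two components of its solution are $u-4\varepsilon u^\perp$ and $\varepsilon$. We claim that the third is $d$.

Let $\chi$ be $-\beta$ times the $\xi$-gradient of $D(\cdot,x^k)$ at $d$. The $j$-th slack lies in $[d_j/4,2d_j]$ at both $d$ and $d+c$. Hence $\chi_j=O(\tau)$ in Case I and $\chi_j=O(d_j)$ in Case II. In both cases $\chi_j/\pi_j\to0$, by (4.2). The numbers
$$\tilde\omega_j=\pi_j\Big(1-\sum_{i=1}^j\frac{\chi_i}{\pi_i}\Big),\qquad0\le j\le m,$$
therefore lie in $[0,W_j]$. They satisfy $\chi_j=\kappa_{j-1}\tilde\omega_{j-1}-\tilde\omega_j$. By (4.3), $\chi\in\partial g(d)$, which proves the claim. Thus
$$r^k=(4\varepsilon u^\perp,\,-\varepsilon,\,c),\qquad\varepsilon^2<\|r^k\|^2\le24\varepsilon^2\|u\|^2.$$

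*The line search.* By (4.3),
$$g(d+c)\le\frac{d_1}2+\sum_{j=1}^mW_jd_j\le\frac{K\tau}2+\frac{\beta\tau^\alpha}2\le\beta\varepsilon^2.$$
For $0<s\le1$, direct substitution gives
$$f(x^k-sr^k,y^k)=(1-s)\big(\varepsilon F(s\varepsilon)-16\beta\varepsilon^2\|u\|^2-g(d+c)\big).$$
This is nonnegative for $s\ge t/\gamma$. For $s=t\le1/4$ it is at most $-12\beta\varepsilon^2\|u\|^2\le-\sigma\|r^k\|^2$. So $t_k=t$.

*The cut.* Put $\zeta_j=\kappa_{j-1}\omega_{j-1}-\omega_j$. Since (4.3) is positively homogeneous in $c$, we have $\zeta\in\partial g(d+(1-t)c)$ and $\langle\zeta,c\rangle=g(d+c)$. We may therefore choose
$$w^k=\big(4\beta\varepsilon(u^\perp+4t\varepsilon u),\ 0,\ \zeta\big).$$
Then
$$\langle w^k,x^k-z^k\rangle=t\big(16\beta\varepsilon^2\|u\|^2+g(d+c)\big)\le17\beta\tau.$$
The projection of $x^k$ onto $H_k$ is $x^k-\lambda w^k$, where $\lambda=\langle w^k,x^k-z^k\rangle/\|w^k\|^2$.

Let $i$ be the largest index with $\omega_i\ne0$. If $i\ge1$, then $|\zeta_i|\ge W_i-W_{i-1}\ge W_i/2$. If $i=0$, then $\zeta_1=1$. Thus $\|\zeta\|\ge\frac12\max_j\omega_j$, and
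$$\lambda\omega_j\le68\beta\tau/W_j,\qquad0\le j\le m. \tag{4.6}$$
For $j\ge1$ it follows that $\lambda\kappa_{j-1}\omega_{j-1}\le\theta d_j/8$ and, by (4.1), that $\lambda\omega_j=o(d_j)$. Hence $|\lambda\zeta_j|\le\theta d_j/8$.

The $j$-th slack, which is at least $d_j/4$, thus changes by at most $\theta d_j/4$. So $x^k-\lambda w^k$ lies in $C$ and equals $\hat x^k$, and every $\theta_k\in[\theta,1]$ satisfies (2.3).

*The new iterate.* The first and last relations in (4.5) follow from the formula for $w^k$. If $\omega_j=W_j$, then $\omega_j\ge\kappa_{j-1}\omega_{j-1}$ and $c_j\le d_{j+1}/2$, so
$$c_j\le c_j^+\le d_{j+1}/2+d_j/8.$$
If $\omega_j=0$, then $c_j\ge-d_{j+1}/2$, so
$$c_j\ge c_j^+\ge-d_{j+1}/2-d_j/8.$$
In both cases $|c_j^+|\le d_j/2$. ∎

**Theorem 4.3** *Let $m\ge1$ and $0\le\alpha<1$, and let $C$ and $e=e(m,q)$ be as in Case I or Case II. Fix the parameters of Algorithm 2.3. There are constants $c_*,R,L,M>0$ with the following property.*

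*For every small $\tau>0$ there are a monotone bifunction $f$ satisfying (A.2)–(A.4) and a starting point with $\operatorname{dist}(x^0,\partial C)\ge\tau^M$ such that, for suitable subgradients,*
$$\tau_k>\tau\quad\text{and}\quad\|r^k\|>\tau^{\alpha/(2+\alpha)}\qquad\text{for all } k\le c_*\tau^{-e}.$$
*This holds for any $\theta_k\in[\theta,1]$ in these iterations, including $\theta_k\equiv1$. The ball $B_R$ contains a solution and all $x^k,y^k$, and $f$ is $\alpha$-Hölder with constant $L$ on $(C\cap B_{R+1})^2$.*

*Proof.* The values of $\tau$ used in the construction form a geometric sequence. It suffices to treat these values, at the cost of changing $c_*$. Take (4.4) and $x^0=(u^0,0,d)$ with $\|u^0\|=1$. The assertions on $R$, $L$ and $M$ follow from Proposition 4.1, the proof of Lemma 3.1, and the order of $d_m$.

Suppose that the hypotheses of Proposition 4.2 hold for all $k<N$. Then $x^N=(u^N,0,d+c^N)$ with $|c_j^N|\le d_j/2$. Inequality (3.3) with $x^*=(0,t\varepsilon,d)$ gives $\|u^N\|\le1$.

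Let $U_j$ be the sum of the numbers $\theta_k\lambda\omega_j$ over these $N$ iterations. By (4.5), $U_j-\kappa_{j-1}U_{j-1}=c_j^N\ge-d_j/2$, so
$$\frac{U_{j-1}}{\pi_{j-1}}\le\frac{U_j}{\pi_j}+\frac{d_j}{2\pi_j}.$$
With (4.2) and (4.6), this gives, for every $j$,
$$U_j\le\frac{U_m}{\pi_m}+o(1)=O(N\tau^{e-1}+1).$$
At each iteration some $\omega_j$ is at least $1$. Hence (4.5) yields
$$\|u^N\|\ge1-16\beta\tau\sum_{j=0}^mU_j\ge1-O(N\tau^e+\tau).$$
For a small constant $c_*$, the right side is at least $1/2$ whenever $N\le c_*\tau^{-e}$. By induction, Proposition 4.2 applies at every $k\le c_*\tau^{-e}$. It gives $\|r^k\|>\varepsilon$ and $\tau_k>t\varepsilon^2=\tau$. ∎

In these examples the factor $1+\tau\log(1/\delta)$ of Theorem 3.5 tends to $1$. Cases I and II therefore show that the first two exponents of Table 1 are exact, and the halfspace $m=1$ does the same for the third. For $\alpha>0$, taking $\tau=\varepsilon^{1+2/\alpha}$ shows that the residual bound of Corollary 3.6(ii) is exact in the same worst-case sense.

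These lower bounds concern the cutting hyperplane method and do not apply to all algorithms. They establish sharpness for each class of polyhedra. We have not determined the exponent of every individual polyhedron.
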